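# The Price of Adaptivity for Deterministic Truthful Multi-armed Bandit Mechanisms with Logarithmic Δ-Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single slot pay-per-click auction with $K$ advertisers and $T$ rounds, a deterministic truthful mechanism can achieve $O(\log T)$ regret once welfare gaps below a tolerance $\Delta$ are forgiven. Padmanabhan et al. showed this with their mechanism $\Delta$-UCB. We ask how far the coefficient of $\log T$ can be lowered. Without incentives, one algorithm attains the best coefficient on all instances at once, up to a constant. We prove that truthfulness makes this impossible.

On each instance, we compare a mechanism with the best deterministic truthful mechanism for that instance. Both must have subpolynomial $\Delta$-regret everywhere. We consider small $\Delta$ and regular instances: click rates and values are bounded below, and every advertiser could be the best one at a click rate bounded away from one. The smallest achievable worst case ratio is then
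$$\Theta\Big(\min\Big\{K,\ 1+\frac{1}{\Delta\sqrt K}\Big\}\Big).$$
This ratio peaks at $\Theta(\Delta^{-2/3})$, whereas $\Delta$-UCB has ratio $\Theta(\Delta^{-2})$ for $K\ge3$. The lower bound does not assume exploration separation, scale-freeness or independence of irrelevant alternatives. Two mechanisms match it. Their exploration depends on the bids and the clicks, yet they are truthful for every click realization.

## 1 Introduction

A stochastic multi-armed bandit (MAB) algorithm has to find the best arm while paying for every pull of a worse one. Its designer does not have to choose which instances to favour. Lai and Robbins [11] identified the least coefficient of $\log T$ in the regret of each instance, and a single algorithm attains all these coefficients together.

In sponsored search auctions (SSA), the arms are advertisers. Each has an unknown click through rate (CTR) and a private value per click, so the planner must learn the former and elicit the latter. Deterministic mechanisms that are truthful for every click realization suffer regret $\Omega(T^{2/3})$, under the structural assumptions of [3]. Padmanabhan et al. [14] let the planner name a tolerance $\Delta$ and count only losses of at least $\Delta$. Their mechanism $\Delta$-UCB shows every ad about $8\Delta^{-2}\log T$ times and then runs a weighted second price auction. Its $\Delta$-regret is logarithmic.

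$\Delta$-UCB spends as much on a hopeless ad as on a close contender. One would like a truthful mechanism that spends, on each instance, only what truthfulness requires there. We show that none exists, and we determine how close one can come. We call the unavoidable factor the *price of adaptivity*.

The obstacle is that the decision to stop exploring an agent must itself be priced. The evidence for that decision has to be collected even when the agent bids so high that the question never arises.

> **Two markets in conflict: an example.** All CTRs equal $1/4$. In market $A$, agent 1 has value $1$, agent 2 has value $1/2+\delta$, and a crowd of $K-2$ agents has value $1/2$. Pricing agent 1 takes about $\Delta^{-2}\log T$ impressions of agent 2, but only about $\delta^{-2}\log T$ of each crowd member.
>
> In market $B_j$, crowd member $j$ has value $1$ instead. Agent 2 is now far behind the top two, and $O(\log T)$ impressions of it would do. However, the bill of $j$ in $B_j$ depends on what $j$ would have received in $A$. There, $j$ can be stopped early only on evidence that agent 2 is ahead of it. So a mechanism that saves in $A$ must show agent 2 about $\delta^{-2}\log T$ times in $B_j$.
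>
> Take $K\approx\Delta^{-2/3}$ and $\delta\approx\Delta^{2/3}$. The best coefficients of $\log T$ are $\Theta(\Delta^{-2})$ in $A$ and $\Theta(\Delta^{-2/3})$ in $B_j$. Any one mechanism pays $\Omega(\Delta^{-8/3})$ in $A$ or $\Omega(\Delta^{-4/3})$ in some $B_j$.

### Contributions:

All results concern a single slot. Mechanisms are deterministic, dominant strategy incentive compatible (DSIC) and individually rational (IR), and have subpolynomial $\Delta$-regret. Ratios are taken over regular instances, for small $\Delta$.

(1) We prove that every such mechanism loses a factor $\Omega(\min\{K,1+1/(\Delta\sqrt K)\})$, on some instance, against another such mechanism (Section 4.2).

(2) We construct a mechanism, $\Delta$-AUDIT, that loses a factor $O(1+1/(\Delta\sqrt K))$ (Section 4). This is optimal for $K\ge\Delta^{-2/3}$.

(3) We extend it to a mechanism that loses a factor $O(K)$, however small $\Delta$ is (Section 5). This is optimal for $K\le\Delta^{-2/3}$.

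## 2 Relevant Work

Babaioff, Sharma and Slivkins [3] characterize non-degenerate deterministic truthful allocation rules as pointwise monotone and weakly separated. They identify the underlying obstacle: payments must be computed from observed clicks. Lemmas 1 and 5 below are forms of this principle. Their regret bounds go through exploration separation, and assume independence of irrelevant alternatives when $K\ge3$. Devanur and Kakade [6] obtain the rate $T^{2/3}$ for revenue.

Babaioff, Kleinberg and Slivkins [2] recover the non-strategic regret rates with randomized mechanisms that are truthful in expectation over their coins. We borrow their device of reserving each round for a designated agent. Dropping arms by confidence intervals follows [7].

The closest work is [14]. Besides $\Delta$-UCB, it gives a Lai–Robbins type lower bound on $\Delta$-regret that makes no use of incentives. Merlis and Mannor [12] study the same loss, without incentives, under the name lenient regret. They give one algorithm that is within a factor 4 of the lower bound on every Bernoulli instance. Our lower bound rules out a truthful counterpart, even when the benchmark is itself truthful.

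It is a known theme that prices require learning about agents who lose [3, 5, 6, 10]. Gaps to the second best arm appear in the bounds of Ben Yahmed, Calauzènes and Perchet [4], for a different strategic model. Such gaps also describe our per-instance benchmark (Corollary 1), which serves here as a yardstick. Our question is whether one mechanism can meet that benchmark everywhere. Jiang and Ma [9] use a similar ratio to measure adaptation in batched bandits.

| | Truthful | Exploration | Ratio to the per-instance optimum |
|---|---|---|---|
| Bandit algorithms [1, 12] | No | Adaptive | $O(1)$, against non-strategic algorithms |
| $\Delta$-UCB [14] | Yes | Fixed | $\Theta(\Delta^{-2})$ for $K\ge3$ |
| Our mechanisms | Yes | Depends on bids and clicks | $O(\min\{K,1+1/(\Delta\sqrt K)\})$ |
| Our lower bound | Yes | Arbitrary | $\Omega(\min\{K,1+1/(\Delta\sqrt K)\})$ |

*Table 1: Comparison with earlier results, on regular instances.*

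## 3 The Model: Single Slot SSA

We use the model of [14], with the largest possible value scaled to $1$. There are $K\ge2$ agents, $T\ge2$ rounds and a tolerance $\Delta\in(0,1]$. An *instance* $\nu=(\theta,\mu)$ consists of values $\theta\in[0,1]^K$ and CTRs $\mu\in[0,1]^K$. The click realization $\rho$ has independent entries $\rho_i(t)\sim\mathrm{Bernoulli}(\mu_i)$.

The agents submit bids $b\in[0,1]^K$ once. In round $t$ the mechanism selects an agent $I_t$ and a price $p_t$, to be paid if there is a click. It then observes $\rho_{I_t}(t)$. Both $I_t$ and $p_t$ are deterministic functions of $T$, $b$ and the earlier observations. The sequence of selections and observations is the *transcript at $b$*. We write $N_i(b)$ for the number of rounds given to agent $i$.

The utility of agent $i$ in round $t$ is $(\theta_i-p_t)\mathbf 1[I_t=i]\rho_i(t)$.

**Definition 1 (DSIC and IR [14]).** A mechanism is DSIC if, for all $i,\theta_i,b_{-i},\rho$ and $t$, the bid $b_i=\theta_i$ maximizes this utility. It is IR if that bid always gives nonnegative utility.

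Let $W_j=\mu_j\theta_j$, let $W_{(1)}\ge W_{(2)}\ge\cdots$ be these welfares in order, and fix a best agent $i_*$.

| Symbol | Description |
|---|---|
| $\Delta_j=W_{(1)}-W_j$ | Gap to the best agent |
| $\kappa_j=\Delta_j\mathbf 1[\Delta_j\ge\Delta]$ | $\Delta$-regret of one impression of $j$ |
| $a_j=\max\{W_{(2)}-W_j,0\}$ | Gap to the second best agent |
| $h_j=\kappa_j/(a_j+\Delta)^2$ | Hardness of agent $j$; note that $h_j\ge\kappa_j/4$ |
| $H(\nu)=\sum_jh_j$ | Hardness of the instance |

*Table 2: Notation.*

The expected $\Delta$-regret is $R_T(\nu)=\sum_j\kappa_j\,\mathbb E[N_j(\theta)]$.

**Definition 2 (Valid mechanism).** A mechanism $\mathcal M$, specified for every $T$, is *valid* if it is DSIC and IR, and $R_T(\nu)=o(T^a)$ for every instance $\nu$ and every $a>0$. We set
$$c(\mathcal M,\nu)=\limsup_{T\to\infty}\frac{R_T(\nu)}{\log T},\qquad c^*(\nu)=\inf_{\mathcal M\text{ valid}}c(\mathcal M,\nu).$$

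**Definition 3 (Regular instance).** An instance is *$\sigma$-regular* if every $j$ satisfies $\mu_j\ge\sigma$, $\theta_j\ge\sigma$ and $W_{(1)}\le(1-\sigma)\theta_j$.

The last condition says that no agent can be ruled out by its value alone.

**Definition 4 (Price of adaptivity).** $r_\sigma(K,\Delta)$ is the infimum of the numbers $r$ for which some valid $\mathcal M$ satisfies $c(\mathcal M,\nu)\le r\,c^*(\nu)$ on all $\sigma$-regular $\nu$.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for $K\ge2$, $0<\sigma\le1/8$ and $0<\Delta\le\sigma^2/6$,*
$$c_1\varphi\le r_\sigma(K,\Delta)\le c_2\sigma^{-3}\varphi,\qquad\text{where }\varphi=\min\Big\{K,\ 1+\frac1{\Delta\sqrt K}\Big\}.$$

From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants, unless we say that $\sigma$ is fixed.

## 4 Our Mechanism: Δ-AUDIT

The mechanism first estimates the CTRs in a pilot whose length does not depend on $T$. It then audits each estimate as finely as the bids require, and finally commits to one agent.

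**Pilot.** Every agent is shown $n_0=\lceil200\Delta^{-2}\log(2K^3/\Delta^2)\rceil$ times. Let $q_j$ be its empirical CTR and $s_j=b_jq_j$ its *score*. Rank the agents by score. Here and below, ties are broken by index.

The first agent is the *leader* $\lambda$, the second is the *deputy* $\beta$, and the others are *outsiders*. For an outsider $j$, put $d_j=s_\beta-s_j$.

**Audit.** Let $\epsilon_n=2\sqrt{\log T/n}$ and $L=\lceil256\Delta^{-2}\log T\rceil$, so that $\Delta/9\le\epsilon_L\le\Delta/8$. The audit has $L$ sweeps, each with one fixed round reserved for each agent.

Let $\bar X_{j,n}$ be the mean of $\rho_j(t)$ over the first $n$ rounds reserved for $j$. Define
$$f_j=\max\{n\le L:\ |\bar X_{j,k}-q_j|\le\epsilon_k\text{ for all }k\le n\},\qquad e_j=2\epsilon_{f_j}.$$
Here $f_j\ge1$ because $\epsilon_1>1$. The radius $e_j$ depends on $\rho$ and not on the bids. The planner may never learn it exactly, since a reserved round can go to another agent.

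For $u\ge0$, let $n(u)$ be the least $n\le L$ with $2\epsilon_n<u$, and let $n(u)=L$ if there is none. We use two immediate facts throughout.

- Whether $e_j<u$ is decided by the pilot and the first $n(u)$ audit entries of $j$.
- The function $n(u)$ is nonincreasing, and $n(u)=O\big(\log T/(u+\Delta)^2\big)$ for $u\in[0,1]$.

**Exploitation.** The final choice uses sample means $m_{j,k}$, for $j,k\in[K]$, that do not depend on the bids. In this section $m_{j,k}=\bar X_{j,L}$ for all $k$. The second index matters in Section 5. Put
$$\hat\mu_j^-=\min\{\min_km_{j,k},\ q_j+e_j\},\qquad \hat\mu_j^+=\max\{\max_km_{j,k},\ q_j-e_j\},$$
$$\hat\mu_j^{(k)}=\min\{m_{j,k},\ q_j+\max(e_j,e_k)\}.$$
Then $0\le\hat\mu_j^-\le\hat\mu_j^{(k)}\le\hat\mu_j^+$ for all $k$.

The *challenge rule* picks the challenger $v=\arg\max_{j\ne\lambda}b_j\hat\mu_j^{(\lambda)}$. The winner is $v$ if $b_v\hat\mu_v^->b_\lambda\hat\mu_\lambda^+$, and is $\lambda$ otherwise.

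> **Algorithm 1: $\Delta$-AUDIT$(g)$, with a fixed parameter $g\in[\Delta,1]$**
>
> 1. Elicit the bids and run the pilot.
> 2. Call an outsider $j$ *cleared* if $d_j\ge g$ and $\max(e_j,e_\lambda,e_\beta)<d_j/2$. Its *quota* is $n(g/2)$ if it is ranked third, and $n(d_j/2)$ otherwise.
> 3. In sweep $n=1,\dots,L$, give the round reserved for $j$ to $\lambda$ if $j$ is cleared and $n$ exceeds its quota. Otherwise give it to $j$.
> 4. Give all remaining rounds to the winner of the challenge rule.
> 5. In every round, charge the selected agent $i$ the per-click price $p_t=\inf\{x:\ I_t((x,b_{-i}),\rho)=i\}$.

Let $\gamma$ be the number of rounds before exploitation. For the finitely many horizons with $T<\gamma$, we use free round robin allocation instead.

### 4.1 Properties of Δ-AUDIT

We first show that the allocations and prices can be computed from the observed clicks, and that the mechanism is truthful.

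**Lemma 1.** *Suppose that the following hold whenever agent $i$ gets round $t$ at $(b,\rho)$.*

*(M) Agent $i$ also gets round $t$ at every higher bid.*

*(P) For every $x<b_i$, the observations made at $b$ before round $t$ decide whether $i$ gets round $t$ at $(x,b_{-i})$.*

*Then the prices in step 5 can be computed from those observations, and the mechanism is DSIC and IR.*

*Proof.* The infimum may be restricted to $x\le b_i$, so (P) determines it. It is the same for every winning bid, and is at most that bid. By (M), every bid above it wins, and no bid below it does. So a truthful agent wins whenever winning is profitable and loses whenever it is harmful. ∎

Call the exploration *sufficient* if, for all $b$ and $\rho$, it ends with each agent $j$ in one of two states.

- **(S1)** The planner knows $e_j$ and $m_{j,1},\dots,m_{j,K}$.
- **(S2)** Agent $j$ is an outsider, and the planner knows that $\max(e_j,e_\lambda)<d_j/2$. In addition, either $e_\beta<d_j/2$ or the planner knows $m_{j,\beta}$.

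In particular, $\lambda$ and $\beta$ must be in state (S1).

**Lemma 2.** *After sufficient exploration, the challenge rule can be evaluated and satisfies (M) and (P).*

*Proof.* **Property (M).** If the leader wins and raises its bid, the challenger is unchanged and still fails. If a challenger $i$ wins and raises its bid, it keeps winning as long as it is not the leader.

Suppose that it becomes the leader at $x>b_i$. For $j\notin\{i,\lambda\}$,
$$b_j\hat\mu_j^-\le b_j\hat\mu_j^{(\lambda)}\le b_i\hat\mu_i^{(\lambda)}\le x\hat\mu_i^+.$$
Also $b_\lambda\hat\mu_\lambda^-\le b_\lambda\hat\mu_\lambda^+<b_i\hat\mu_i^-\le x\hat\mu_i^+$. So no challenger succeeds against $i$.

**Evaluation and property (P).** Take any agent $i$ and any $x\le b_i$, and let $b'=(x,b_{-i})$. The symbols $\lambda,\beta,s_j,d_j$ still refer to $b$. The leader $k$ at $b'$ is $\lambda$, or else $i=\lambda$ and $k=\beta$. In both cases $b'_kq_k\ge s_\beta$.

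If $j$ is in state (S2) and $e_k<d_j/2$, then, since bids are at most 1,
$$b'_j\hat\mu_j^{(k)}\le s_j+\max(e_j,e_k)<s_\beta-d_j/2<s_\beta-e_k\le b'_k(q_k-e_k)\le b'_k\hat\mu_k^+.\tag{1}$$
Deleting these agents does not change the winner at $b'$. This is clear if the challenger is not deleted. If it is deleted, (1) and the choice of the challenger show that every possible challenger fails. Then $k$ wins before and after the deletion.

*Case 1: $k=\lambda$.* All agents in state (S2) are deleted. Everything needed about the others is known, so the winner is known. Taking $x=b_i$ shows that the rule can be evaluated.

*Case 2: $k=\beta$ and $i=\lambda$.* A remaining agent in state (S2) has $e_j<d_j/2\le e_\beta$, and $m_{j,\beta}$ is known. Hence $\hat\mu_j^{(\beta)}=\min\{m_{j,\beta},q_j+e_\beta\}$ is known. The planner can therefore decide whether $i$ is the challenger among the remaining agents. It also knows $\hat\mu_i^-$ and $\hat\mu_\beta^+$, so it can decide whether $i$ wins. ∎

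**Theorem 2.** *$\Delta$-AUDIT$(g)$ uses only observed clicks, and is DSIC and IR.*

*Proof.* Pilot rounds do not depend on the bids. In the audit, $\lambda$ and $\beta$ keep all their rounds, and an outsider keeps its rounds up to its quota. When $d_j\ge g$, that quota is at least $n(d_j/2)$. So the planner knows whether $j$ is cleared by the time this matters.

Cleared agents end in state (S2), and all others in state (S1). Lemma 2 therefore covers exploitation. It remains to check (M) and (P) for an audit round held by $i$ in sweep $n$.

*Case 1: the round is reserved for $j\ne i$.* Then $i$ is the leader. The status and quota of $j$ are the same at all bids that make $i$ the leader. At other bids, $i$ does not get the round. This gives (M) and (P).

*Case 2: the round is reserved for $i$.* Let $k,k'$ be the two highest ranked agents other than $i$, in order, and put $d(x)=s_{k'}-xq_i$. Agent $i$ loses the round at bid $x$ exactly when
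$$d(x)\ge g,\qquad n\text{ exceeds its quota at }x,\qquad\max(e_i,e_k,e_{k'})<d(x)/2.$$
Once these hold, lowering $x$ preserves them, because $d(x)$ cannot fall and the quota cannot rise. This gives (M).

For (P), the last test matters only if $n(d(x)/2)\le\min\{n-1,n(g/2)\}$. At $b$, agent $i$ holds its round in sweep $n$, so it held all its earlier rounds. Agents $k$ and $k'$ are among the top three at $b$, so they keep their first $n(g/2)$ rounds. The test is thus decided by entries already observed. Lemma 1 completes the proof. ∎

We turn to the regret, with truthful bids and $T\ge\gamma$. The next two lemmas also cover Section 5, where the audit is followed by $K^2$ blocks of $L$ rounds that supply the means $m_{j,k}$. Define
$$G=\{|\bar X_{j,n}-\mu_j|\le\epsilon_n/2\text{ and }|m_{j,k}-\mu_j|\le\epsilon_L/2\text{ for all }j,k\text{ and }n\le L\},$$
$$G_0=\{|q_j-\mu_j|\le\Delta/20\text{ for all }j\},\qquad\Psi=K\Delta^{-2}\log(K/\Delta).$$

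**Lemma 3.** *On every instance, $R_T\le\gamma+2$. If the exploration after the pilot has $\Delta$-regret at most $\xi$ on $G\cap G_0$, then $R_T\le\xi+O(H\log T+\Psi)$.*

*Proof.* The event $G$ involves at most $\gamma\le T$ distinct means. By Hoeffding's inequality, each violates its bound with probability at most $2T^{-2}$. So $G^c$ contributes at most $2$ to $R_T$.

On $G$ we have $|q_j-\mu_j|\le\frac32\epsilon_{f_j}\le e_j$. Hence $\hat\mu_j^-$, $\hat\mu_j^{(k)}$ and $\hat\mu_j^+$ all lie within $\epsilon_L/2$ of $\mu_j$. The welfare of the challenger is within $\epsilon_L$ of the best welfare among the non-leaders. The final comparison loses at most another $\epsilon_L$. Since $2\epsilon_L<\Delta$, exploitation costs nothing on $G$. This proves the first claim.

The pilot costs at most $Kn_0=O(\Psi)$. Hoeffding's inequality gives $\mathbb P(G_0^c)\le\Delta^2/K^2$, and at most $2K^2L$ exploration rounds follow the pilot. On $G_0^c$, these rounds contribute at most $2\Delta^2L\max_j\kappa_j=O(H\log T)$ in expectation. ∎

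**Lemma 4.** *On $G\cap G_0$, every agent has $e_j\le\Delta/4$, and the agent ranked $k$-th has welfare within $\Delta/10$ of $W_{(k)}$. Moreover $\kappa_\lambda=0$, and for every outsider $j$,*
$$\kappa_\beta L=O(h_\beta\log T),\qquad\kappa_j\,n(d_j/4)=O(h_j\log T),\qquad\kappa_jL=O\big((1+d_j/\Delta)^2h_j\log T\big).\tag{2}$$

*Proof.* Since $\Delta/20\le\epsilon_L/2$, we have $|\bar X_{j,n}-q_j|\le\epsilon_n$ for all $n\le L$. Thus $e_j=2\epsilon_L\le\Delta/4$.

Each score is within $\Delta/20$ of the corresponding welfare, and the same holds for their order statistics. This proves the claim about ranks. It also gives $\Delta_\lambda\le\Delta/10$, $a_\beta\le\Delta/10$ and $|d_j-a_j|\le\Delta/10$. Now (2) follows from the definition of $h_j$ and the bounds on $L$ and $n(u)$. ∎

**Theorem 3.** *$\Delta$-AUDIT$(g)$ is valid for every $g\in[\Delta,1]$. On any instance, for $T\ge\gamma$, the following hold.*

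*(a) If $g^2=\max\{\Delta^2,\Delta/\sqrt K\}$, then $R_T=O\big((1+\frac1{\Delta\sqrt K})H\log T+\Psi\big)$.*

*(b) If $K=2$, or if $g=\max\{\Delta,\ W_{(2)}-W_{(3)}-\Delta\}$, then $R_T=O(H\log T+\Psi)$.*

*Proof.* Validity follows from Theorem 2 and Lemma 3. We bound the cost of the audit on $G\cap G_0$. For $K=2$ it is $\kappa_\beta L=O(H\log T)$.

Let $K\ge3$, and let $z$ be the agent ranked third. By Lemma 4, every outsider with $d_j\ge g$ is cleared. By (2), the audit costs at most
$$O(H\log T)+\sum_{j\text{ outsider},\ d_j<g}\kappa_jL+\kappa_z\,n(g/2).\tag{3}$$

(a) By (2), the sum in (3) is $O(g^2\Delta^{-2}H\log T)$.

If $\Delta_z\le2\Delta$, then $a_z\le2\Delta$ and the last term is $O(h_z\log T)$. Otherwise every outsider has $\Delta_j\ge\Delta_z-\Delta/10$, and hence $\kappa_j\ge\kappa_z/2$. Then $H\ge(K-2)\kappa_z/8$, so the last term is $O(H\log T/(Kg^2))$.

For the stated $g$, both $g^2/\Delta^2$ and $1/(Kg^2)$ are at most $1+1/(\Delta\sqrt K)$.

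(b) Every outsider has $d_j\ge W_{(2)}-W_{(3)}-\Delta/10$. So the sum in (3) is empty unless $g=\Delta$, and in that case it is $O(H\log T)$. Also $a_z\le W_{(2)}-W_{(3)}+\Delta/10\le3g$, so the last term is $O(h_z\log T)$.

Lemma 3 finishes both parts. ∎

In part (b), $g$ is a constant built into the mechanism. That mechanism is valid on all instances, and is efficient on those that match $g$.

### 4.2 A Lower Bound for the Price of Adaptivity

Fix a valid mechanism. The first lemma says that the transcript at a high bid reveals how often the agent would have been shown at lower bids.

**Lemma 5.** *Let $x'<x\le b_i$, and let $Q$ be the number of rounds in the transcript at $b$ with $I_t=i$ and $p_t<x$. For every $\rho$,*
$$N_i(x',b_{-i})\le Q\le N_i(x,b_{-i}).$$

*Proof.* Fix $t$ and set $\rho_i(t)=1$. This changes neither $I_t$ nor $p_t$ at any bid. Let $w(y)$ indicate that $i$ gets round $t$ with bid $y$, and let $p(y)$ be the price.

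Suppose $w(x')=1$. DSIC at the values $x'$ and $b_i$ gives
$$x'-p(x')\ge w(b_i)(x'-p(b_i)),\qquad w(b_i)(b_i-p(b_i))\ge b_i-p(x').$$
Adding these shows $w(b_i)=1$, and then $p(b_i)=p(x')$. By IR this price is at most $x'<x$, so $Q$ counts round $t$.

Conversely, suppose $Q$ counts round $t$. An agent with value $x$ gets positive utility in that round by bidding $b_i$. By DSIC it also does so by bidding $x$. Hence $w(x)=1$. ∎

We next show that stopping an agent too early is polynomially unlikely. Theorem 4 needs this tail bound, because it applies a second change of measure to the event of stopping early.

**Lemma 6.** *Let $\nu$ be $\sigma$-regular, $\Delta\le\sigma^2/6$ and $j\ne i_*$. Then*
$$\mathbb P_\mu\big(N_j(\theta)\le n\big)\le T^{-1/4+o(1)},\qquad\text{where }n=\frac{\sigma^3\log T}{72(a_j+\Delta)^2}.$$

*Proof.* Obtain $\mu'$ from $\mu$ by setting $\mu'_j=(W_{(2)}+3\Delta)/\theta_j$. Regularity gives $\sigma\le\mu'_j\le1-\sigma/2$ and $0<\mu'_j-\mu_j\le3(a_j+\Delta)/\sigma$. Therefore
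$$\chi:=\frac{(\mu_j-\mu_j')^2}{\mu'_j(1-\mu'_j)}\le\frac{36(a_j+\Delta)^2}{\sigma^3},\qquad\text{so}\qquad(1+\chi)^n\le T^{1/2}.$$

Consider the transcript at $\theta$. Let $Z_t$ be the likelihood ratio of $\mu$ to $\mu'$ over its first $t$ rounds, and let $N_{j,t}$ count the impressions of $j$ in them. Under $\mu'$, each such impression multiplies $Z_t$ by a factor with second moment $1+\chi$. So $Z_t^2(1+\chi)^{-N_{j,t}}$ is a martingale with mean one. By Cauchy–Schwarz, every transcript event $F\subseteq\{N_j(\theta)\le n\}$ satisfies
$$\mathbb P_\mu(F)=\mathbb E_{\mu'}[Z_T\mathbf 1_F]\le T^{1/4}\,\mathbb P_{\mu'}(F)^{1/2}.\tag{4}$$

We also use the following consequence of validity and Markov's inequality. On any fixed instance, agents with gap at least $\Delta$ receive $T/2$ or more rounds with probability at most $T^{-1+o(1)}$.

*Case 1: $W_{(1)}\le W_{(2)}+2\Delta$.* In $(\theta,\mu')$, every agent other than $j$ has gap at least $\Delta$. Hence $\mathbb P_{\mu'}(N_j(\theta)\le n)\le T^{-1+o(1)}$, and (4) gives the claim.

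*Case 2: $W_{(1)}>W_{(2)}+2\Delta$.* Let $i=i_*$ and $x=(W_{(2)}+2\Delta)/\mu_i<\theta_i$. Fix any $x'\in[(W_{(2)}+\Delta)/\mu_i,\ x)$, and take $Q$ from Lemma 5 with $b=\theta$.

In the instance $((x',\theta_{-i}),\mu)$, every agent other than $i$ has gap at least $\Delta$. Thus
$$\mathbb P_\mu(Q<T/2)\le\mathbb P_\mu\big(N_i(x',\theta_{-i})<T/2\big)\le T^{-1+o(1)}.$$
In the instance $((x,\theta_{-i}),\mu')$, agent $i$ has gap $\Delta$. Thus
$$\mathbb P_{\mu'}(Q\ge T/2)\le\mathbb P_{\mu'}\big(N_i(x,\theta_{-i})\ge T/2\big)\le T^{-1+o(1)}.$$
Apply (4) to $F=\{Q\ge T/2,\ N_j(\theta)\le n\}$ and add $\mathbb P_\mu(Q<T/2)$. ∎

**Corollary 1.** *Every instance has $c^*(\nu)=O(H(\nu))$. If $\nu$ is $\sigma$-regular and $\Delta\le\sigma^2/6$, then $c^*(\nu)\ge\sigma^3H(\nu)/72$.*

*Proof.* The first claim is Theorem 3(b). For the second, Lemma 6 gives $\mathbb E[N_j(\theta)]\ge(1-o(1))n$ for each $j\ne i_*$. Multiply by $\kappa_j$ and sum. ∎

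We can now prove the conflict described in the introduction. Let $K\ge3$, $\Delta\le1/384$ and $\delta\in[\Delta,1/8]$. Instance $A$ has
$$\mu=(\tfrac14,\dots,\tfrac14),\qquad\theta=(1,\ \tfrac12+\delta,\ \tfrac12,\dots,\tfrac12).$$
For $j\ge3$, instance $B_j$ has the same CTRs, and its values $\theta^{(j)}$ are obtained from $\theta$ by raising $\theta_j$ to $1$. All these instances are $\frac18$-regular. In each of them, every agent with value below $1$ has gap between $3/32$ and $1/8$. Consequently
$$H(A)\le\frac1{\Delta^2}+\frac{2(K-2)}{\delta^2},\qquad H(B_j)\le11(K-2).\tag{5}$$

**Theorem 4.** *Let $K,\Delta,\delta$ be as above, and let $\alpha=10^{-5}$. Every valid mechanism $\mathcal M$ satisfies*
$$c(\mathcal M,A)\ge\frac{\alpha(K-2)}{16\Delta^2}\qquad\text{or}\qquad c(\mathcal M,B_j)\ge\frac1{200\,\delta^2}\ \text{ for some }j\ge3.$$

*Proof.* Put $n=\alpha\Delta^{-2}\log T$. Suppose first that $\mathbb P_\mu(N_j(\theta)\le n)<1/2$ for all $j\ge3$ and all large $T$. Each of these agents has $\kappa_j=1/8$, so the first alternative holds.

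Otherwise there is a $j\ge3$ such that, for infinitely many $T$,
$$\mathbb P_\mu(N_j(\theta)\le n)\ge1/2.\tag{6}$$
We restrict attention to these $T$.

*Step 1: if agent 2 has no lead, $j$ cannot be stopped early.* Obtain $\mu'$ from $\mu$ by setting $\mu'_2=1/(4+8\delta)$. Then $\mu'_2\theta_2=1/8$, $\mu_2'\in[1/5,1/4]$ and $|\mu_2-\mu'_2|\le\delta/2$.

Fix any $x'\in[\frac12-\Delta,\frac12)$. The instance $((x',\theta_{-j}),\mu')$ is $\frac18$-regular, with $W_{(2)}=1/8$ and $a_j\le\Delta/4$. Its threshold in Lemma 6 is at least $\log T/(57600\Delta^2)\ge n$. Hence
$$\mathbb P_{\mu'}\big(N_j(x',\theta_{-j})\le n\big)\le T^{-1/4+o(1)}.\tag{7}$$

*Step 2: the transcript in $B_j$ distinguishes $\mu$ from $\mu'$.* Take $Q$ from Lemma 5 with $b=\theta^{(j)}$, $i=j$ and $x=1/2$. The event $F=\{Q\le n\}$ is determined by the transcript at $\theta^{(j)}$. By Lemma 5, (6) and (7),
$$\mathbb P_\mu(F)\ge1/2,\qquad\mathbb P_{\mu'}(F)\le T^{-1/4+o(1)}.$$

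*Step 3: this takes many impressions of agent 2.* Let $kl$ denote the Bernoulli relative entropy. The vectors $\mu$ and $\mu'$ differ only for agent 2. The chain rule and the data processing inequality, as in [8], give
$$\mathbb E_\mu[N_2(\theta^{(j)})]\,kl(\mu_2,\mu'_2)\ge kl\big(\mathbb P_\mu(F),\mathbb P_{\mu'}(F)\big)\ge\big(\tfrac18-o(1)\big)\log T.$$
The last step uses $kl(p,q)\ge p\log(1/q)-\log2$. Moreover,
$$kl(\mu_2,\mu'_2)\le\frac{(\mu_2-\mu'_2)^2}{\mu'_2(1-\mu'_2)}\le2\delta^2.$$
Since $\kappa_2\ge3/32$ in $B_j$, we get $c(\mathcal M,B_j)\ge3/(512\delta^2)\ge1/(200\delta^2)$. ∎

*Proof of the lower bound in Theorem 1.* By Corollary 1, some $\sigma$-regular instance has $0<c^*<\infty$, so $r_\sigma\ge1$. This suffices if $K=2$ or $K>\Delta^{-2}$, since then $\varphi\le2$.

Otherwise take $\delta^2=\Delta/\sqrt K$, so that $\Delta\le\delta\le1/8$. Suppose that a valid mechanism has ratio $r$ on all $\sigma$-regular instances. These include $A$ and the $B_j$. By Theorem 4, Corollary 1 and (5),
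$$r=\Omega\left(\min\left\{\frac{K/\Delta^2}{1/\Delta^2+K/\delta^2},\ \frac1{K\delta^2}\right\}\right)=\Omega\left(\min\left\{K,\ \frac{\delta^2}{\Delta^2},\ \frac1{K\delta^2}\right\}\right).$$
The last two entries both equal $1/(\Delta\sqrt K)\ge1$. Hence $r=\Omega(\varphi)$. ∎

**Remark 1.** For fixed $\sigma$, the first two rows of Table 1 follow as well.

Without incentives, use Case 1 of Lemma 6 with $W_{(1)}$ in place of $W_{(2)}$. It gives the lower bound $\Omega(\sum_{j:\kappa_j>0}1/\Delta_j)$ on the coefficient of $\log T$, and UCB1 [1] attains this.

The coefficient of $\Delta$-UCB is $8\Delta^{-2}\sum_j\kappa_j$. This is at most $32\Delta^{-2}H$ on every instance, and is $\Omega(\Delta^{-2}H)$ on $B_j$.

## 5 Extension to Markets with Few Agents

When $K\ll\Delta^{-2/3}$, the extra audit of the third ranked agent in Algorithm 1 is too expensive. We now drop it, and instead sample the outsiders thoroughly when the leader is far ahead.

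This creates a difficulty. A higher bid by the leader now calls for more exploration, yet (M) forbids taking any round away from the leader. We therefore take these rounds from the deputy, and keep a separate set of rounds for each possible deputy.

After the audit, we add $K^2$ fixed blocks of $L$ rounds, indexed by $(j,k)\in[K]^2$. We redefine $m_{j,k}$ as the mean of $\rho_j(t)$ over block $(j,k)$. For an outsider $j$, put $D_j=s_\lambda-s_j\ge d_j$.

> **Algorithm 2: $\Delta$-AUDIT with blocks**
>
> 1. Elicit the bids and run the pilot.
> 2. Call an outsider $j$ *covered* if $\max(e_j,e_\lambda)<d_j/4$. Call it *dismissed* if $D_j\le2d_j$ and $\max(e_j,e_\lambda,e_\beta)<D_j/4$.
> 3. In sweep $n$, give the round reserved for $j$ to $\lambda$ if $j$ is covered and $n>n(d_j/4)$. Otherwise give it to $j$.
> 4. Give block $(j,k)$ to $\lambda$ if $k\ne\beta$ and $j$ is covered. Give it to $\beta$ if $k=\beta$ and $j$ is dismissed. Otherwise give it to $j$.
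> 5. Give the remaining rounds to the winner of the challenge rule. Price every round as in Algorithm 1.

**Theorem 5.** *Algorithm 2 uses only observed clicks, and is DSIC and IR.*

*Proof.* The top two agents keep all their audit rounds, and an outsider $j$ keeps its first $n(d_j/4)$. So step 3 can be carried out, and the following holds.

$(\ast)$ After the audit, the planner knows $e_\lambda$ and $e_\beta$. For each outsider $j$ and each $u\ge d_j/4$, it can decide whether $e_j<u$.

By $(\ast)$, step 4 can be carried out too.

An agent that is neither covered nor dismissed keeps all its rounds and blocks, so it ends in state (S1). Any other agent has $\max(e_j,e_\lambda)<d_j/2$. If it is dismissed, then also $e_\beta<d_j/2$. If it is not dismissed, it keeps block $(j,\beta)$. Either way it ends in state (S2). Lemma 2 therefore covers exploitation.

It remains to check (M) and (P) in steps 3 and 4. Fix an agent $i$ that holds the round in question. Let $k_1,k_2$ be the two highest ranked agents other than $i$, in order. (If $K=2$ there are no outsiders, and nothing to check.) Put
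$$d(x)=s_{k_2}-xq_i,\qquad D(x)=s_{k_1}-xq_i.$$

*Case 1: an audit round in sweep $n$.* A round reserved for another agent is handled as in Theorem 2. Agent $i$ loses its own round at bid $x$ exactly when it is an outsider, $n>n(d(x)/4)$, and $\max(e_i,e_{k_1})<d(x)/4$. These conditions persist as $x$ falls, which gives (M). At $b$, both $i$ and $k_1$ have kept their first $n-1$ rounds, which gives (P).

*Case 2: a block $(i,k)$.* Agent $i$ loses the block at bid $x$ exactly when it is an outsider and one of the following holds:

- $k\ne k_2$ and $\max(e_i,e_{k_1})<d(x)/4$;
- $k=k_2$, $\ s_{k_1}-s_{k_2}\le d(x)$, and $\max(e_i,e_{k_1},e_{k_2})<D(x)/4$.

Each condition persists as $x$ falls, which gives (M).

For (P), let $x<b_i$ make $i$ an outsider. We check that $(\ast)$, applied at $b$, decides every test.

- Agent $k_1$ is among the top two.
- Agent $i$ is among the top two, or has $d_i\le d(x)\le D(x)$.
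- Agent $k_2$ is among the top two, or has $d_{k_2}\le s_{k_1}-s_{k_2}\le D(x)$.

*Case 3: a block $(j,k)$ with $j\ne i$.* Here $i$ and $k_1$ are the top two agents at $b$, and $j$ is an outsider. Put $u=(s_{k_1}-s_j)/4$, which does not depend on the bid of $i$. Agent $i$ holds the block at bid $x$ exactly when one of the following holds:

- $i$ is the leader, $k\ne k_1$, and $\max(e_j,e_i)<u$;
- $i$ is the deputy, $k=i$, $\ xq_i\ge(s_{k_1}+s_j)/2$, and $\max(e_j,e_{k_1},e_i)<u$.

The first condition persists as $x$ rises. The second persists until $i$ becomes the leader, and then implies the first. This gives (M). At $b$ we have $d_j/4\le u$, so $(\ast)$ gives (P).

Lemma 1 completes the proof. ∎

**Theorem 6.** *Algorithm 2 is valid. On every instance, for $T\ge\gamma$, it has $R_T=O(KH\log T+\Psi)$.*

*Proof.* Validity follows from Theorem 5 and Lemma 3. We bound the cost of steps 3 and 4 on $G\cap G_0$, using Lemma 4.

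The leader costs nothing. The deputy receives at most $2KL$ rounds, at a cost of $O(Kh_\beta\log T)$. An outsider with $d_j\le2\Delta$ receives at most $(K+1)L$ rounds, at a cost of $O(Kh_j\log T)$.

An outsider with $d_j>2\Delta$ is covered. Its audit rounds cost $O(h_j\log T)$, and the only block it can keep is $(j,\beta)$.

Suppose that it keeps this block. All radii are below $D_j/4$, so we must have $D_j>2d_j$, that is, $s_\lambda-s_\beta>d_j$. Then $\Delta_\beta>d_j-\Delta/10>\Delta$, so $\kappa_\beta=\Delta_\beta$ and
$$\kappa_j\le\Delta_\beta+d_j+\Delta/10\le3\kappa_\beta.$$
The block therefore costs $O(h_\beta\log T)$.

Summing over the agents gives $O(KH\log T)$, and Lemma 3 applies. ∎

*Proof of the upper bound in Theorem 1.* Use Algorithm 2 if $K\le1+1/(\Delta\sqrt K)$. Otherwise use Algorithm 1, with $g$ as in Theorem 3(a). The choice depends only on $K$ and $\Delta$.

The resulting mechanism is valid and has $c(\mathcal M,\nu)=O(\varphi H(\nu))$ on every instance. On $\sigma$-regular instances, Corollary 1 gives $H(\nu)\le72\sigma^{-3}c^*(\nu)$. ∎

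## 6 Extension to Payments at the End of the Auction

Definition 1 asks for truthfulness in each round. In [3], payments are computed from the whole transcript, and for each $\rho$ only the total utility must be maximized by truthful bidding. Payments are also normalized, so that a bid of zero pays zero. Our mechanisms meet these requirements. We show that the lower bounds survive as well.

**Proposition 1.** *Theorems 1 and 4 remain true if "DSIC and IR" in Definition 2 is replaced by this normalized notion of truthfulness.*

*Proof.* The lower bounds use incentives only through Lemma 5. Each application allows $x'$ to be chosen from an interval. So it suffices to define suitable numbers $p_t$ from the transcript and prove that lemma for almost every $x'$.

By Myerson's payment identity [13], the total utility of a truthful agent is
$$U_i(b,\rho)=\int_0^{b_i}C_i(y,b_{-i},\rho)\,dy,$$
where $C_i$ counts its clicks.

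Fix $t$. Let $\rho^0$ agree with $\rho$ before round $t$ and vanish from round $t$ on. Let $\rho^1$ be the same, except that $\rho^1_i(t)=1$. Then $\ell_t=U_i(b,\rho^1)-U_i(b,\rho^0)$ is the measure of the set of bids $y\le b_i$ that win round $t$.

The number $\ell_t$ is determined by the transcript at $b$ before round $t$. It is zero if $b_i$ loses round $t$, because the transcripts under $\rho^0$ and $\rho^1$ then coincide. Applying this to any losing bid shows that almost no smaller bid wins.

Let $\tau$ be the supremum of the losing bids in $[0,b_i]$, or $0$ if there are none. Every bid in $(\tau,b_i]$ wins, and almost no bid in $[0,\tau]$ does. Hence $\tau=b_i-\ell_t$.

With $p_t=\tau$, the second inequality of Lemma 5 always holds. The first holds for $x'$ outside a null set. There are countably many triples $(T,t,\rho)$, so one null set serves for all of them. ∎

## 7 Conclusion

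A tolerance $\Delta$ restores logarithmic regret to deterministic truthful mechanisms, but it does not restore optimality on all instances at once. For a single slot, regular instances and small $\Delta$, the unavoidable loss against the best truthful mechanism for each instance is $\Theta(\min\{K,1+1/(\Delta\sqrt K)\})$. The ratio $\Theta(\Delta^{-2})$ of $\Delta$-UCB can thus be lowered to $O(\Delta^{-2/3})$ for every $K$, and the exponent $2/3$ cannot be improved.

We have not optimized the constants or the dependence on $\sigma$. The price of adaptivity on irregular instances, and with several slots, remains open.
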